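\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label=\textnormal{(\alph*)},leftmargin=*}
\DeclareMathOperator{\OCP}{OCP}
\DeclareMathOperator{\Eq}{Eq}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P}
\newcommand{\W}{\mathbf W_1}
\newcommand{\CC}{\mathbf C}
\newcommand{\nn}{\mathbf n}
\newcommand{\Ob}{\bar\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

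\title[Uniqueness and universality in minimal-time MFGs]{Uniqueness and universality in minimal-time mean field games with state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the set of equilibria of a mean field game for crowd motion in which agents confined to a domain reach a target in minimal time, with a maximal speed that is a Lipschitz function of their position and of the distribution of the crowd. We first fix a planar $\CC^{1,1}$ domain with finitely many convex exits. Every bounded initial density supported away from walls and exits has a unique equilibrium for all sufficiently weak smooth interactions if and only if almost every point has a single shortest path to the exits. We then let the walls vary, fixing a target point, an initial density, and a speed law that is not the product of a function of the position and a function of the distribution. We allow walls of arbitrarily small volume and arbitrarily small $L^1$ changes of the initial density. In dimension at least three, the limits of the resulting sets of equilibria, locally uniformly in time, are exactly the nonempty compact sets of motions that respect the speed limit. In the plane, every nonempty compact set of continuous evolutions of the initial distribution is such a limit, up to a change of time scale.
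\end{abstract}

\keywords{Mean field games, minimal time, state constraints, uniqueness, congestion games, Braess paradox}
\subjclass[2020]{49N80, 91A16, 49K15, 35Q89}

\maketitle
\tableofcontents

\section{Introduction}

Mean field games (MFGs), which originate in the works of Lasry and Lions \cite{LL} and of Huang, Malham\'e, and Caines \cite{HMC}, describe Nash equilibria among a continuum of identical agents who react to one another only through their distribution. Once equilibria are known to exist, one wants to know whether the model predicts a single one. When agents interact through their costs, the usual answer is the monotonicity condition of \cite{LL}, which expresses aversion to crowds. This condition is insensitive to geometry: it also gives uniqueness of the value function when agents are confined to an arbitrary smooth bounded domain \cite{CC}. Without monotonicity, uniqueness may fail, and it is typically recovered under smallness assumptions \cite{HMC,BF}.

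This paper deals with the model for crowd motion of Mazanti and Santambrogio \cite{MS}. Agents move in the closure of a domain $\Omega$ and minimize the time they need to reach a target $\Gamma$. They interact through their dynamics: the speed of an agent at $x$ is at most $K(m_t,x)$, where $m_t$ is the current distribution of the crowd. Equilibria exist under general assumptions \cite{MS,Maz}, and they were studied further in \cite{DM,SMmulti} in the absence of state constraints. Sadeghi Arjmand and Mazanti \cite{SM} treated domains with walls. They obtained optimality conditions for constrained trajectories and deduced that equilibria solve an MFG system.

These works leave two questions open. The first is uniqueness. Non-uniqueness is observed in \cite[Remark~7.1]{MS} for agents who do not interact, and discussed heuristically in \cite[Remark~5.7]{SMmulti} for several populations. We know of no uniqueness theorem for this model in a domain with obstacles. The second is how far walls can change the behavior of a rational crowd. Obstacles may improve an evacuation, as in Braess's paradox \cite{Hug}, and a network example for the present model is studied in \cite[Section~7.2]{MS}. For other models, Cristiani, Priuli, and Tosin \cite{CPT} search numerically for obstacles that steer a crowd towards a desired behavior, and \cite{MP} proves that optimal obstacles exist in a suitable class. We address both questions.

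Our first main result, Theorem~\ref{thm:unique}, concerns a fixed planar $\CC^{1,1}$ domain whose target consists of finitely many disjoint convex doors. Suppose that almost every point has a single shortest path to the doors, a condition which is necessary for uniqueness even without interaction. We prove that every bounded initial density supported away from walls and doors then has a unique equilibrium, provided that $K$ is close enough to a constant in a $\CC^{1,1}$ sense. The threshold depends on the domain and on the density, and no monotonicity is needed. As in \cite{HMC}, uniqueness comes from a contraction. The difficulty is that optimal trajectories depend discontinuously on the speed, and that walls concentrate mass on curves. We show that a perturbation of the speed of size $\Delta$ moves optimal trajectories by $O(\Delta)$, except for those starting in a set of area $O(\Delta)$. The proof combines the optimality conditions of \cite{SM} with a comparison of nearby curves, in the spirit of the Riemannian obstacle problem \cite{ABB}.

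Our second main result, Theorem~\ref{thm:universal}, determines what happens when the walls vary. Fix a target point, an absolutely continuous initial distribution, and a Lipschitz law $K$ that is not of the form $a(\mu)b(x)$. The interaction may be monotone and as weak as one likes. We allow smooth walls of arbitrarily small volume and an arbitrarily small $L^1$ change of the initial density. In dimension $d\ge3$, the set of \emph{all} equilibria can then be brought arbitrarily close to any nonempty compact set of motions that respect the speed limit, and there are no other limits. In the plane, the same holds for all nonempty compact sets of continuous evolutions of the initial distribution, after a change of time scale. Both statements fail for product laws. This is a counterpart for crowd motion of the Sonnenschein--Mantel--Debreu theorem \cite{Deb}, in the form given by Mas-Colell \cite{MC} for sets of equilibrium prices. Here, however, all agents are identical, their preferences and interaction are given, and essentially only the geometry is chosen. A simpler version of the construction shows that, for $d\ge3$ and a point target, walls can bring the evacuation time of every equilibrium arbitrarily close to the best one a central planner can achieve (Corollary~\ref{cor:braess}).

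The proof builds a voting device out of corridors. The crowd is split into many small groups, which vote one after another through their choice of corridor. Each vote has almost no effect on the group that casts it, but together the votes shift the crowd in time relative to a few auxiliary groups, which serve as clocks. The congestion created later by the clocks then rewards the corridors that match the result. The device is arranged so that its mixed equilibria also produce one of the prescribed motions. The domains obtained in this way depend on $K$ and contain very long corridors, so that agents exit long after the time interval on which their motion is prescribed. As in \cite{MS,SM}, the law $K$ is given independently of the walls, which therefore do not screen the interaction.

Section~\ref{sec:model} presents the model and the hypotheses, and Section~\ref{sec:prelim} collects preliminary results. Uniqueness is proved in Section~\ref{sec:unique}. The voting device is described in Section~\ref{sec:schedule} as a finite-dimensional system, and it is realized by walls in Section~\ref{sec:universal}.

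\section{Notations and definitions}\label{sec:model}

\subsection{General notations}

Throughout, $d\ge2$. We write $|\cdot|$ for the Euclidean norm and for the Lebesgue measure, and $B(x,r)$ for open balls. For a bounded Polish metric space $X$, the set $\PP(X)$ of probability measures carries the Wasserstein distance $\W$, and $\|\cdot\|$ is the total variation norm. For compact $X\subset\R^d$, the space $\CC(X)$ of continuous curves $\R_+\to X$ carries the distance $\sup_t e^{-t}|\gamma_1(t)-\gamma_2(t)|$, which induces locally uniform convergence. We set $e_t(\gamma)=\gamma(t)$.

A \emph{polyhedron} is a finite union of compact convex polytopes of any dimensions. A \emph{room} is a nonempty, bounded, connected open set of class $\CC^{1,1}$. We fix a room $\Omega$, with outward unit normal $\nn$. For some constant $C$, any $y,z\in\Ob$ are joined in $\Ob$ by a curve of length at most $|y-z|+C|y-z|^2$, and
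\begin{equation}\label{eq:ball}
(y-z)\cdot\nn(z)\le C|y-z|^2\qquad\text{for } y\in\Ob,\ z\in\partial\Omega .
\end{equation}

\subsection{The minimal-time optimal control problem}

Let $X\subset\Ob$ be the closure of a room or a connected polyhedron, and let $\Gamma\subset X$ be nonempty and closed. A \emph{speed} is a Lipschitz function $k$ on $\R_+\times\Ob$ bounded above and below by positive constants.

\begin{definition}
A Lipschitz curve $\gamma\in\CC(X)$ is \emph{admissible} for $k$ if $|\dot\gamma(t)|\le k(t,\gamma(t))$ for a.e.\ $t$. Its \emph{exit time} is the first time at which it belongs to $\Gamma$. It is an \emph{optimal trajectory} for $\OCP(X,k)$ if it minimizes the exit time among admissible curves in $X$ starting at $\gamma(0)$, and is constant afterwards. The minimal exit time from $x$ is denoted by $\varphi_k(x)$.
\end{definition}

A \emph{route} is a curve $\sigma\colon[0,\ell]\to X$ parametrized by arc length. An agent who runs along $\sigma$ at \emph{full speed} reaches $\sigma(s)$ at a time $t(s)$ solving
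\begin{equation}\label{eq:timing}
t'(s)=1/k(t(s),\sigma(s)).
\end{equation}
Routes of optimal trajectories are called \emph{optimal routes}, or \emph{shortest routes} if $k\equiv1$.

\subsection{The minimal-time mean field game and its equilibria}

Let $K$ be a positive function on $\PP(\Ob)\times\Ob$. For $Q\in\PP(\CC(\Ob))$, set $k_Q(t,x)=K(e_{t\#}Q,x)$.

\begin{definition}
A measure $Q\in\PP(\CC(X))$ is an \emph{equilibrium} in $X$ with initial condition $m\in\PP(X)$ if $e_{0\#}Q=m$ and $Q$-almost every curve is optimal for $\OCP(X,k_Q)$. The set of these equilibria, seen as a subset of $\PP(\CC(\Ob))$, is denoted by $\Eq(X,K,m)$.
\end{definition}

\subsection{Hypotheses}

The first hypothesis below is assumed throughout. It makes $k_Q$ a speed whenever $Q$ is concentrated on curves with a common Lipschitz constant.
\begin{enumerate}[label=\textup{(H\arabic*)},series=hyp]
\item\label{H1} $K$ is Lipschitz on $\PP(\Ob)\times\Ob$, with values in $[K_{\min},K_{\max}]\subset(0,+\infty)$.
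\end{enumerate}
Section~\ref{sec:unique} uses the following assumption.
\begin{enumerate}[resume*=hyp]
\item\label{H2} $d=2$, and $\Gamma$ is the union of finitely many disjoint compact convex subsets of $\Ob$, called \emph{doors}.
\end{enumerate}
In that section, for $\lambda\in(0,\frac14]$, we say that $K$ is \emph{$\lambda$-weak} if it extends to $\PP(\Ob)\times\R^2$ in such a way that $|K-1|\le\lambda$ and both $K$ and $\nabla_xK$ are $\lambda$-Lipschitz in each variable. Sections~\ref{sec:schedule} and~\ref{sec:universal} use instead the following assumptions.
\begin{enumerate}[resume*=hyp]
\item\label{H3} $\Gamma=\{o\}$ with $o\in\Omega$, and $m_0\in\PP(\Ob)$ is absolutely continuous.
\item\label{H4} $K$ is not of the form $K(\mu,x)=a(\mu)b(x)$.
\end{enumerate}

The standard congestion law $K(\mu,x)=g(\int\chi(x-y)\dd\mu(y))$ satisfies \ref{H1} if $g>0$ and $\chi$ are Lipschitz. It satisfies \ref{H4} if, in addition, $g$ is strictly decreasing and $\chi$ has a strict maximum at $0$, because then $K(\delta_x,x)K(\delta_y,y)<K(\delta_x,y)K(\delta_y,x)$ for $x\ne y$.

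\section{Preliminary results}\label{sec:prelim}

We begin with elementary properties of the optimal control problem.

\begin{proposition}\label{prop:ocp}
Consider $\OCP(X,k)$. Optimal trajectories exist from every point, and their exit times are bounded in terms of $X$ and $\inf k$. Each of them runs at full speed along an injective route and reaches every point of this route as early as possible.
\end{proposition}

\begin{proof}
The set $X$ has finite intrinsic diameter, which gives the bound, and existence follows from the Arzel\`a--Ascoli theorem. The length covered by an admissible curve along a route $\sigma$ satisfies $\dot s\le k(t,\sigma(s))$, with a Lipschitz right-hand side. Hence an agent who is strictly ahead at some time, and then moves at full speed, stays strictly ahead. Slowing down, making a loop, or reaching a point late is therefore not optimal.
\end{proof}

Existence of equilibria is proved in \cite[Theorem~5.1]{MS}; see also \cite[Proposition~3.6]{SM}.

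\begin{proposition}\label{prop:exist}
Under \ref{H1}, if $X$ is the closure of a room and $m\in\PP(X)$, then $\Eq(X,K,m)\neq\varnothing$.
\end{proposition}

The next lemma will allow us to pass from polyhedra to rooms.

\begin{lemma}\label{lem:thick}
Let $X\subset\Omega$ be a connected polyhedron and $\Gamma=\{o\}\subset X$. For small $\rho>0$, there is a room $\Omega_\rho$ of class $\CC^\infty$ with $X\subset\Omega_\rho\subset\{\dist(\cdot,X)<\rho\}\subset\Omega$. Along any sequence $\rho\to0$, the following assertions hold.
\begin{enumerate}
\item Let $k_\rho$ be speeds with common bounds and Lipschitz constant, converging locally uniformly to $k$. Let $\gamma_\rho$ be optimal for $\OCP(\Ob_\rho,k_\rho)$, with $\gamma_\rho(0)\in X$. Then a subsequence converges uniformly to an optimal trajectory for $\OCP(X,k)$, and its exit times converge to that of the limit.
\item Under \ref{H1}, if $m\in\PP(X)$ and $Q_\rho\in\Eq(\Ob_\rho,K,m)$, then a subsequence converges to an element of $\Eq(X,K,m)$.
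\end{enumerate}
\end{lemma}

\begin{proof}
Take a smooth function $\psi$ equal to $1$ on $X$ and supported in $\{\dist(\cdot,X)<\rho\}$, and a regular value $c\in(0,1)$ of $\psi$. Let $\Omega_\rho$ be the component of $\{\psi>c\}$ containing $X$.

In (a), the exit times $T_\rho$ are bounded. Along a subsequence, $T_\rho\to T$ and $\gamma_\rho\to\gamma$ uniformly, where $\gamma$ lies in $X$, is admissible for $k$, and equals $o$ after time $T$. Since $X$ is a polyhedron, $\gamma_\rho(0)$ is joined to $\gamma(0)$ in $X$ by a curve whose length tends to $0$. Following it by an optimal route from $\gamma(0)$ and using \eqref{eq:timing}, we get $T\le\varphi_k(\gamma(0))$. This proves (a).

In (b), the measures are concentrated on the compact set of $K_{\max}$-Lipschitz curves, so a subsequence converges to some $Q$, and $k_{Q_\rho}\to k_Q$ locally uniformly. Every curve in the support of $Q$ is a limit of curves as in (a), and is thus optimal.
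\end{proof}

\section{Uniqueness in a planar room}\label{sec:unique}

In this section we assume \ref{H2} and take $X=\Ob$. For $\lambda\le\frac12$, let $\mathcal K_\lambda$ be the set of functions $k$ on $\R_+\times\R^2$ such that $|k-1|\le\lambda$ and both $k$ and $\nabla k=\nabla_xk$ are $\lambda$-Lipschitz in each variable. Given $k_1,k_2\in\mathcal K_\lambda$, we set
\[
\Delta=\sup|k_1-k_2|+\sup|\nabla k_1-\nabla k_2| .
\]
Constants denoted by $C$ do not depend on the speeds or on the small parameters $\lambda$ and $\eta$.

\subsection{Comparison of nearby optimal routes}

We first put the optimality conditions of \cite{SM} in geometric form.

\begin{lemma}\label{lem:EL}
Let $k\in\mathcal K_{1/2}$, let $\sigma\colon[0,\ell]\to\Ob$ be an optimal route with $\ell>0$, and let $t(\cdot)$ solve \eqref{eq:timing} with $t(0)=0$. Then $\ell\le C$ and $\sigma\in\CC^{1,1}$. If $N$ is the rotation of $\sigma'$ by $\pi/2$, then, almost everywhere,
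\[
\sigma''=\kappa N,\qquad \kappa=f+\omega,\qquad f(s)=-N(s)\cdot\nabla\log k(t(s),\sigma(s)),\qquad|\omega|\le C,
\]
and $\omega(s)\ne0$ implies $\sigma(s)\in\partial\Omega$ and $\omega N=|\omega|\nn(\sigma)$. Moreover,
\begin{equation}\label{eq:trans}
\sigma'(\ell)\cdot(y-\sigma(\ell))\ge0\qquad\text{for every $y$ in the door containing }\sigma(\ell).
\end{equation}
\end{lemma}

\begin{proof}
The bound on $\ell$ follows from Proposition~\ref{prop:ocp}. For the rest we use the following results of \cite{SM}, which adapt a penalization method of \cite{CCC}. Let $k_\epsilon=k\,(1-\dist(\cdot,\Omega)/\epsilon)_+$. By \cite[Theorem~4.8 and proof of Proposition~4.7]{SM}, there is $\epsilon>0$, the same for all $k\in\mathcal K_{1/2}$, such that our optimal trajectory $\gamma$ is also optimal for $k_\epsilon$ without state constraints. By \cite[Propositions~4.3 and~4.5]{SM}, until the exit time, its control $u=\dot\gamma/k$ is a Lipschitz unit vector with two properties. First, at the exit time, $-u$ is a limiting normal to $\Gamma$, which gives \eqref{eq:trans} by convexity. Second, for a.e.\ $t$, $\dot u(t)$ is the projection onto $u(t)^\perp$ of a convex combination of vectors $\xi$ such that $(\xi,u(t))$ is a limiting normal to $\{(x,v):|v|\le k_\epsilon(t,x)\}$ at $(\gamma(t),\dot\gamma(t))$.

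Such a pair $(\xi,u(t))$ is a limit of proximal normals $(\xi_j,p_j)$ at points $(x_j,k_\epsilon(t,x_j)u_j)$, with $x_j\to\gamma(t)$ and $u_j\to u(t)$. Testing the definition of a proximal normal with the points $(y,k_\epsilon(t,y)u_j)$ gives
\[
\xi_j\cdot(y-x_j)+(p_j\cdot u_j)\bigl(k_\epsilon(t,y)-k_\epsilon(t,x_j)\bigr)\le C_j|y-x_j|^2 .
\]
Since $p_j\cdot u_j\to1$, the vector $-\xi$ belongs to the Clarke gradient of $k_\epsilon(t,\cdot)$ at $\gamma(t)$. This convex set is $\{\nabla k\}$ in $\Omega$ and $\nabla k-[0,k/\epsilon]\,\nn$ on $\partial\Omega$. We conclude by noting that $\sigma''=\dot u/k$, and that $\nn=\pm N$ wherever $\sigma$ touches $\partial\Omega$ with $0<s<\ell$.
\end{proof}

Optimal routes thus have uniformly bounded length and curvature. Consequently, if $\lambda\to0$ and the starting points stay away from $\Gamma$, optimal routes for speeds in $\mathcal K_\lambda$ converge in $\CC^1$, along subsequences, to shortest routes. We say that two routes are \emph{$\eta$-close} if they start at the same point, $|\ell_1-\ell_2|\le\eta$, and $|\sigma_1'-\sigma_2'|\le\eta$ wherever both are defined.

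\begin{lemma}\label{lem:local}
There exist $\eta,\lambda,C>0$ with the following property. If $\gamma_1,\gamma_2$ are optimal for $k_1,k_2\in\mathcal K_\lambda$, start outside $\Gamma$, and have $\eta$-close routes, then $\sup_t|\gamma_1(t)-\gamma_2(t)|\le C\Delta$.
\end{lemma}

\begin{proof}
We use the notation of Lemma~\ref{lem:EL} with indices $1$ and $2$. Extend $\sigma_1$ by its tangent half-lines, on which $\kappa_1=0$, and extend $t_1$ beyond $\ell_1$ by \eqref{eq:timing}. For $r\in[0,\ell_2]$, let $F(r,s)=(\sigma_2(r)-\sigma_1(s))\cdot\sigma_1'(s)$. Then $|F(r,r)|\le C\eta$. For $\eta$ small and $|s-r|$ below a fixed constant, both $\partial_rF$ and $-\partial_sF$ lie in $[\frac12,\frac32]$. Hence $F(r,\cdot)$ has a unique zero $s(r)$ near $r$, and $s(\cdot)$ is increasing and bi-Lipschitz, with $s(0)=0$ and $|s(r)-r|\le C\eta$. Evaluating quantities with index $1$ at $s(r)$, we can write
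\[
\sigma_2=\sigma_1+hN_1,\qquad\sigma_2'=\cos\psi\,\sigma_1'+\sin\psi\,N_1,\qquad h(0)=0,\qquad|h|+|\psi|\le C\eta .
\]
Differentiating with respect to $r$ gives
\[
h'=\sin\psi,\qquad(1-\kappa_1h)s'=\cos\psi,\qquad\psi'=\kappa_2-\kappa_1s' .
\]
Let $I=\|\psi\|_{L^2(0,\ell_2)}$. Then $|h|\le CI$ and $|s'-1|\le C(|h|+|\psi|)$. By \eqref{eq:timing}, the delay $D(r)=t_2(r)-t_1(s(r))$ satisfies $|D'|\le C(\Delta+|D|+|h|+|\psi|)$, so $|D|\le C(\Delta+I)$.

For $\eta$ small, both routes end in the same door. Condition \eqref{eq:trans} for $\sigma_1$ gives $F(\ell_2,\ell_1)\ge0$, so $a:=s(\ell_2)-\ell_1\ge0$. Thus $\sigma_2(\ell_2)-\sigma_1(\ell_1)=a\sigma_1'+hN_1$, and \eqref{eq:trans} for $\sigma_2$ gives $a\cos\psi+h\sin\psi\le0$ at $r=\ell_2$. It follows that $(h\psi)(\ell_2)\le0$ and $a\le C\eta I$. An integration by parts now yields
\begin{equation}\label{eq:energy}
\tfrac12I^2\le\int_0^{\ell_2}\psi h'\dd r\le-\int_0^{\ell_2}h\,(\kappa_2-\kappa_1s')\dd r .
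\end{equation}

The set where $s(r)>\ell_1$ has length at most $Ca$, and contributes at most $C\eta I^2$ to the right-hand side. Elsewhere, both $\sigma_1$ and $\sigma_2$ belong to $\Ob$, and we claim that $h\omega_1\le0\le h\omega_2$. Indeed, $h\omega_1>0$ would give $(\sigma_2-\sigma_1)\cdot\nn(\sigma_1)=|h|$, and $h\omega_2<0$ would give $(\sigma_1-\sigma_2)\cdot\nn(\sigma_2)=|h|\cos\psi$. Both contradict \eqref{eq:ball} for $\eta$ small. The wall terms in \eqref{eq:energy} can therefore be dropped. Since
\[
|f_2-f_1s'|\le C\Delta+C\lambda(|D|+|h|+|\psi|),
\]
we obtain $I^2\le C\Delta I+C(\lambda+\eta)I^2$. For $\lambda$ and $\eta$ small, $I\le C\Delta$, and hence $|h|+|D|+a\le C\Delta$.

At time $t_2(r)$, the two agents are at distance at most $|h|+a+C|D|$. After time $t_2(\ell_2)$, the second is at rest and the first moves for a time at most $|D(\ell_2)|$. The conclusion follows.
\end{proof}

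\subsection{Agents who change route}

Lemma~\ref{lem:local} does not cover agents who switch to another door or to the other side of an obstacle. The next lemma shows that few agents change their initial direction appreciably.

\begin{lemma}\label{lem:switch}
Let $S\subset\Ob\setminus\Gamma$ be compact and $\vartheta>0$. There exist $\lambda,C>0$ such that, for $k_1,k_2\in\mathcal K_\lambda$, the following set $E$ satisfies $|E|\le C\Delta$: the set of $x\in S$ from which there are optimal routes $\sigma_1$ for $k_1$ and $\sigma_2$ for $k_2$ with $|\sigma_1'(0)-\sigma_2'(0)|\ge\vartheta$.
\end{lemma}

\begin{proof}
Let $\eps=\vartheta/12$. We claim that, for some $\rho_0,\lambda>0$, if $k\in\mathcal K_\lambda$, $x,y\in S$, $\rho=|y-x|\le\rho_0$, and $\sigma$ is an optimal route from $x$ with $\sigma'(0)=u$, then
\begin{equation}\label{eq:super}
\varphi_k(y)\le\varphi_k(x)-u\cdot(y-x)+\eps|y-x| .
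\end{equation}
Take $R\ge2$ with $R\rho_0<\dist(S,\Gamma)$, and let $z=\sigma(R\rho)=x+R\rho u+O(R^2\rho^2)$. The point $y$ is joined to $z$ in $\Ob$ by a curve of length $R\rho-u\cdot(y-x)+O(\rho/R+R^2\rho^2)$. An agent following it reaches $z$ with a delay
\[
-u\cdot(y-x)+O\bigl((R^{-1}+R^2\rho+\lambda R)\rho\bigr)
\]
with respect to the agent from $x$. By \eqref{eq:timing}, this delay is multiplied by $1+O(\lambda)$ along the rest of $\sigma$. Choosing $R$ large, and then $\rho_0$ and $\lambda$ small, proves \eqref{eq:super}.

Cover $S$ by finitely many closed balls of diameter $\rho_0$, and take a finite $\eps$-net of the unit circle. Fix one ball and two points $a_1,a_2$ of the net with $|a_1-a_2|\ge\vartheta-2\eps$. Let $E'$ be the set of points of $S$ in this ball having, for $i=1,2$, an optimal route for $k_i$ with initial direction within $\eps$ of $a_i$. The sets $E$ and $E'$ are closed, and the finitely many sets $E'$ cover $E$. For $x,y\in E'$, applying \eqref{eq:super} in both orders gives
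\[
|\varphi_{k_i}(y)-\varphi_{k_i}(x)+a_i\cdot(y-x)|\le2\eps|y-x| .
\]
Running the same route with both speeds shows that $|\varphi_{k_1}-\varphi_{k_2}|\le C\Delta$. Therefore $|(a_1-a_2)\cdot(y-x)|\le C\Delta+4\eps|y-x|$. If $y-x$ is parallel to $a_1-a_2$, this gives $\frac\vartheta2|y-x|\le C\Delta$. By Fubini's theorem, $|E'|\le C\Delta$.
\end{proof}

Two routes with the same initial direction could still separate later, at a wall. In the plane, this cannot happen to shortest routes without affecting an open set of starting points.

\begin{lemma}\label{lem:branch}
Assume that almost every point of $\Omega$ has a unique shortest route. Then two shortest routes from a point of $\Omega\setminus\Gamma$ with the same initial direction coincide.
\end{lemma}

\begin{proof}
Suppose that $\sigma_1\ne\sigma_2$ are two such routes from $x_0$. They follow the same segment until it first meets $\partial\Omega\cup\Gamma$. The meeting point is not in $\Gamma$, since the routes differ. As they are $\CC^1$, the segment is tangent to $\partial\Omega$ there. Choose coordinates in which this point is $0$, the segment has direction $(1,0)$, and $\nn(0)=(0,-1)$.

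Let $x_*$ be an interior point of $[x_0,0]$. A shortest route from $x_*$, preceded by $[x_0,x_*]$, is a shortest route from $x_0$. It is therefore $\CC^1$, and so it begins with $[x_*,0]$. Now let $x$ be close to $x_*$, with negative ordinate. By compactness, a shortest route from $x$ is $\CC^1$-close to one from $x_*$. Its abscissa thus increases until it crosses the vertical axis near $0$, where its ordinate is nonnegative because it stays in $\Ob$. Hence it meets $[x_0,0]$. Continuing from the meeting point along $\sigma_1$ or along $\sigma_2$ gives two different shortest routes from $x$. Such points $x$ fill a half-disc, which is a contradiction.
\end{proof}

We can now estimate the response of the whole crowd to a change of speed.

\begin{proposition}\label{prop:response}
Let $S\subset\Ob$ be compact, and assume that shortest routes from any point of $S\setminus\Gamma$ are determined by their initial direction. There exist $\lambda,C>0$ such that, for all $k_1,k_2\in\mathcal K_\lambda$, there is a closed set $E$ with $|E|\le C\Delta$ for which
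\[
\sup_t|\gamma_1(t)-\gamma_2(t)|\le C\Delta
\]
whenever $\gamma_1,\gamma_2$ are optimal for $k_1,k_2$ and start at the same point of $S\setminus E$. If every point of $S$ has a unique shortest route, one can take $E=\varnothing$.
\end{proposition}

\begin{proof}
Let $\eta$ be given by Lemma~\ref{lem:local}. Starting points in $\Gamma$ need no argument, so it suffices to show that routes from $x\in S\setminus(E\cup\Gamma)$ are $\eta$-close.

Suppose first that $\dist(x,\Gamma)\le\rho$, with $\rho$ small. Then $\ell_i\le C\rho$, and both routes end in the same door. With $u_i=\sigma_i'(\ell_i)$, we have $\sigma_i(\ell_i)=x+\ell_iu_i+O(\ell_i^2)$. Adding the two inequalities \eqref{eq:trans} gives
\[
\tfrac12(\ell_1+\ell_2)|u_1-u_2|^2\le C(\ell_1^2+\ell_2^2)|u_1-u_2| .
\]
The routes are thus $C\rho$-close, and we fix $\rho$ so that they are $\eta$-close.

Let $S'=\{x\in S:\dist(x,\Gamma)\ge\rho\}$. For $\lambda$ and $\vartheta$ small, two optimal routes from a point of $S'$ whose initial directions differ by less than $\vartheta$ are $\eta$-close. Otherwise, letting $\lambda,\vartheta\to0$, we would obtain two different shortest routes from a point of $S'$ with the same initial direction. We take $E$ from Lemma~\ref{lem:switch} applied to $S'$ and $\vartheta$. If shortest routes from $S$ are unique, the same compactness argument needs no condition on the initial directions.
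\end{proof}

\subsection{The uniqueness criterion}

Let $T_0$ bound the optimal exit times for all speeds in $\mathcal K_{1/2}$. Let $\mathcal X$ be the set of $2$-Lipschitz curves in $\Ob$ that are constant after $T_0$, endowed with the uniform distance, and let $\mathbf D$ be the corresponding Wasserstein distance on $\PP(\mathcal X)$. Given $m_0$, a \emph{best response} to $P\in\PP(\mathcal X)$ is a measure with initial condition $m_0$ concentrated on optimal trajectories for $k_P$.

\begin{theorem}\label{thm:unique}
Under \ref{H2}, the following assertions are equivalent.
\begin{enumerate}
\item Almost every point of $\Omega$ has a unique shortest route to $\Gamma$.
\item For every $m_0\in\PP(\Ob)$ with bounded density and compact support in $\Omega\setminus\Gamma$, there is $\lambda>0$ such that $\Eq(\Ob,K,m_0)$ is a singleton for every $\lambda$-weak $K$.
\end{enumerate}
In that case, $\lambda$ can be chosen so that iterated best responses converge geometrically to the equilibrium. If every point of $\Ob$ has a unique shortest route, then these conclusions hold for all $m_0\in\PP(\Ob)$, with $\lambda$ independent of $m_0$.
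\end{theorem}

\begin{proof}
Assume (a). By Lemma~\ref{lem:branch}, Proposition~\ref{prop:response} applies to the support of $m_0$. Let $K$ be $\lambda$-weak and $P_1,P_2\in\PP(\mathcal X)$. Then $k_{P_1},k_{P_2}\in\mathcal K_{2\lambda}$ and $\Delta\le2\lambda\mathbf D(P_1,P_2)$. Let $Q_1,Q_2\in\PP(\mathcal X)$ be best responses to $P_1,P_2$, and couple them so that paired curves start at the same point. For $\lambda$ small,
\[
\mathbf D(Q_1,Q_2)\le C\Delta+m_0(E)\diam\Omega\le C\lambda(1+\|m_0\|_{L^\infty})\mathbf D(P_1,P_2)\le\tfrac12\mathbf D(P_1,P_2).
\]
An equilibrium exists by Proposition~\ref{prop:exist}, and it is a best response to itself. This gives (b) and the convergence. For the last statement, apply the same argument with $S=\Ob$ and $E=\varnothing$.

Assume now that (a) fails, and take $K\equiv1$. For $c>0$, the set of points having two optimal trajectories at uniform distance at least $c$ is closed. For some $c$, it contains a compact subset of $\Omega\setminus\Gamma$ of positive measure. Let $m_0$ be uniform on this subset. A measurable selection of such pairs of trajectories gives two different equilibria, so (b) fails.
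\end{proof}

\begin{remark}
Condition (a) allows the value function to have singularities. It holds, for instance, in a convex room with any finite number of doors, and in a disc with one round column and a point door. The hypothesis of the last statement holds in every simply connected room with one door, because $\Ob$ is then a CAT(0) space \cite{Bis}, in which geodesics and projections onto closed convex sets are unique \cite[Chapters~II.1 and~II.2]{BH}.
\end{remark}

\section{An auxiliary scheduling game}\label{sec:schedule}

We now assume \ref{H1}, \ref{H3}, and \ref{H4}. A long corridor folded inside a small ball keeps an agent near a given point until a given length has been covered. This section studies an idealized system in which agents only make such stays, at finitely many sites, and move instantly between sites. We first choose the sites.

\begin{lemma}\label{lem:sites}
There exist a finite set $Z\subset\Omega\setminus\{o\}$, points $p,q\in Z$, and $\mu\in\PP(Z)$ with full support, such that the functions $K_z(\nu)=K(\nu,z)/K(\mu,z)$, $z\in Z$, are differentiable on $\PP(Z)$ at $\mu$, and the numbers $c_z=DK_z(\mu)(\delta_q-\delta_p)$ are not all equal.
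\end{lemma}

\begin{proof}
By \ref{H4}, some ratio $K(\cdot,x)/K(\cdot,y)$ takes different values at two measures. By continuity, we may assume that $x$, $y$, and the supports of these measures lie in a finite set $Z\subset\Omega\setminus\{o\}$. The ratio is then a nonconstant Lipschitz function on the simplex $\PP(Z)$. By Rademacher's theorem, there is an interior point $\mu$ at which all the $K(\cdot,z)$ are differentiable and the differential of the ratio is nonzero. It is nonzero on some $\delta_q-\delta_p$, which means that $c_x\ne c_y$.
\end{proof}

For each $z\in Z$, we fix $z^*\in Z$ such that $\bar c_z:=c_z-c_{z^*}\neq0$.

\begin{definition}
A \emph{schedule} with \emph{home} $z$ is a step function $\zeta\colon\R_+\to Z$ with finitely many jumps, equal to $z$ near $0$ and near $+\infty$. Consider finitely many players $\omega$, with schedules $\zeta_\omega$ and masses $\theta_\omega\ge0$ of sum $1$. An \emph{execution} is a family of Lipschitz functions $w_\omega$, called \emph{progresses}, such that $w_\omega(0)=0$ and, for a.e.\ $t$,
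\begin{equation}\label{eq:exec}
\dot w_\omega(t)=K_{\zeta_\omega(w_\omega(t))}(\nu_t),\qquad\nu_t=\sum_\omega\theta_\omega\delta_{\zeta_\omega(w_\omega(t))}.
\end{equation}
\end{definition}

Fix $n\ge1$, let $\mathcal J=\{0,\dots,2n-2\}$, and set $v_j=2\lfloor j/2\rfloor$. For each $z\in Z$, there will be a player called \emph{clock $z$}, with home $z^*$ and mass $\beta$. The rest of the mass is divided among \emph{voters} $i=1,\dots,N$, with homes $z_i$ and masses $\alpha_i$ satisfying
\begin{equation}\label{eq:masses}
0\le\alpha_i\le\beta^5,\qquad\sum_i\alpha_i\delta_{z_i}+\beta\sum_{z\in Z}\delta_{z^*}=\mu .
\end{equation}
Voter $i$ splits its mass among players $(i,j)$, $j\in\mathcal J$, all with home $z_i$. Thus $\theta_{ij}\ge0$ and $\sum_j\theta_{ij}=\alpha_i$. The \emph{mean vote} is
\[
v=\Bigl(\sum_i\alpha_i\Bigr)^{-1}\sum_{i,j}\theta_{ij}v_j\in[0,2n-2].
\]

\begin{proposition}\label{prop:vote}
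If $\beta>0$ is small enough, then, for every family of voters satisfying \eqref{eq:masses}, there exist schedules for all players and a time $t_*$ with the following property. For every splitting $(\theta_{ij})$ and every execution on $[0,t_*]$, all players have passed the last jump of their schedule before time $t_*$, and
\begin{equation}\label{eq:reward}
w_{ij}(t_*)>w_{ij'}(t_*)\qquad\text{whenever }|v-j|\le\tfrac12\text{ and }|v-j'|\ge\tfrac34 .
\end{equation}
\end{proposition}

\begin{proof}
All constants, and all terms $o(1)$ as $\beta\to0$, are uniform with respect to the voters, their number, and the splitting. Let $\Phi_z(t)=\int_0^tK_z(\nu_s)\dd s$. For a player with home $z$, the difference $w_\omega-\Phi_z$ is constant while the player is at home.

\emph{Step 1: the vote.} Let $V=2n$, let $L>V$ be a constant fixed below, and set $t_1=(N+1)L$. The first excursion of player $(i,j)$ is defined by
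\[
\zeta_{ij}=q\ \text{ on }[iL,iL+v_j),\qquad\zeta_{ij}=p\ \text{ on }[iL+v_j,iL+V).
\]
All other excursions, of voters or clocks, will start at a progress larger than $t_1+L$.

Consider the time interval before any progress reaches $t_1+L$. Each excursion has bounded duration and the total mass is $1$, so $\int\|\nu_t-\mu\|\dd t\le C$ on this interval. Since $K_z(\mu)=1$ for all $z$, we get $|w_\omega(t)-t|\le C_0$ there, with $C_0$ independent of $L$. Take $L=V+2C_0+1$. Then the interval contains $[0,t_1]$, and the excursions of different voters occupy disjoint time intervals ending before $t_1$. Hence, on $[0,t_1]$, we have $\|\nu_t-\mu\|\le2\beta^5$, and all rates in \eqref{eq:exec} are $1+O(\beta^5)$. In particular, every player with home $z$ satisfies
\begin{equation}\label{eq:own}
w_\omega(t_1)=\Phi_z(t_1)+O(\beta^5).
\end{equation}
Moreover, since $\sum_i\alpha_i=1+O(\beta)$,
\[
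\int_0^{t_1}(\nu_t-\mu)\dd t=v(\delta_q-\delta_p)+V\sum_i\alpha_i(\delta_p-\delta_{z_i})+O(\beta).
\]
We integrate the expansion $K_z(\nu_t)=1+DK_z(\mu)(\nu_t-\mu)+o(1)\|\nu_t-\mu\|$ and use again that $\int_0^{t_1}\|\nu_t-\mu\|\dd t\le C$. This gives
\begin{equation}\label{eq:record}
\Phi_z(t_1)=t_1+b_z+c_zv+o(1),
\end{equation}
where $|b_z|\le C$ and $b_z$ does not depend on the splitting.

\emph{Step 2: the remaining excursions.} For $u\in\{p,q\}$, let
\[
G_z(u)=\bigl(DK_{z^*}(\mu)-DK_z(\mu)\bigr)(\delta_u-\delta_{z^*}).
\]
Since $G_z(q)-G_z(p)=-\bar c_z\ne0$, we can write $\{p,q\}=\{u_z^+,u_z^-\}$ with $G_z(u_z^+)>G_z(u_z^-)$. Let $R$ be a large constant, chosen before $\beta$. Assign to the sites $z$ the distinct numbers $R_z=t_1+L+lR$, $l=1,\dots,\#Z$, and set $t_*=t_1+L+(\#Z+1)R$.

In terms of $y=w-b_{z^*}-R_z$, the schedule of clock $z$ is
\[
\zeta_z(w)=\begin{cases}
u_z^+&\text{if }|y|<\frac58|\bar c_z|,\\
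u_z^-&\text{if }\frac58|\bar c_z|\le|y|<V|\bar c_z|,\\
z^*&\text{otherwise.}
\end{cases}
\]
Let $\xi_i=\sum_{i'<i}\alpha_{i'}$. A player $(i,j)$ with home $z$ makes a second and last excursion:
\[
\zeta_{ij}=z^*\ \text{ on }[a_{ij},a_{ij}+\beta^3),\qquad a_{ij}=R_z+b_z+\bar c_zj+\beta\xi_i .
\]
For $R$ large, all these excursions start at a progress larger than $t_1+L$, as announced.

\emph{Step 3: the reward.} By \eqref{eq:own}, $w_{ij}=\Phi_{z_i}+O(\beta^3)$ on $[t_1,t_*]$. Fix $t$ in this interval, a home $z$, and $j$. The numbers $\xi_i$ of the players $(i,j)$ with home $z$ that are on their second excursion at time $t$ then lie in an interval of length $O(\beta^2)$. By the definition of $\xi_i$, these players have total mass $O(\beta^2)$. Thus, at any time in $[t_1,t_*]$, the mass of voters away from home is $O(\beta^2)$, and all rates are $1+O(\beta)$. Since $t_*-t_1\le C$, we deduce from \eqref{eq:own} and \eqref{eq:record} that every player with home $z$ satisfies
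\[
w_\omega(t)=t+b_z+c_zv+o(1)\qquad\text{on }[t_1,t_*].
\]
For $R$ large, all excursions therefore end before $t_*$.

During the second excursion of a player $(i,j)$ with home $z$, we have $t=R_z+\bar c_zj-c_zv+o(1)$. For $R$ large, all clocks other than clock $z$ are then at home, while clock $z$ has
\[
y=t+c_{z^*}v-R_z+o(1)=\bar c_z(j-v)+o(1).
\]
Throughout this excursion, clock $z$ is thus at $u=u_z^+$ if $|v-j|\le\frac12$, and at $u=u_z^-$ if $|v-j|\ge\frac34$. In both cases $\nu_t=\mu+\beta(\delta_u-\delta_{z^*})+O(\beta^2)$, so that $K_{z^*}(\nu_t)-K_z(\nu_t)=\beta(G_z(u)+o(1))$. The excursion lasts $\beta^3(1+o(1))$. Together with \eqref{eq:own}, this gives
\[
w_{ij}(t_*)-\Phi_z(t_*)=\beta^4\bigl(G_z(u)+o(1)\bigr),
\]
and \eqref{eq:reward} follows for $\beta$ small.
\end{proof}

\section{Prescribing the set of equilibria}\label{sec:universal}

Until the statement of Theorem~\ref{thm:universal}, we keep the assumptions and notation of Section~\ref{sec:schedule}. We take $\beta$ so small that Proposition~\ref{prop:vote} applies and $\mu-\beta\sum_z\delta_{z^*}$ is positive on $Z$.

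\subsection{From schedules to rooms}

The following definition describes the initial part of the corridors, in which the prescribed motion will take place.

\begin{definition}\label{def:forest}
A \emph{forest} is a finite family of disjoint polyhedra in $\Omega\setminus(Z\cup\{o\})$, together with a probability measure $m$, having the following structure. Each polyhedron is the union of a polyhedron $X_i$, called a \emph{cell} and star-shaped with respect to a \emph{root} $x_i$, and of simple polygonal arcs starting at $x_i$, called \emph{branches}, which meet the cell and each other only at $x_i$. The measure $m$ is supported in the cells, and each cell is of one of three kinds:
\begin{enumerate}
\item a voter, with a home, the mass $\alpha_i=m(X_i)$, and branches indexed by $\mathcal J$;
\item a part of a clock, with one branch;
\item an empty cell, with zero mass and one branch.
\end{enumerate}
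The cells of each clock have total mass $\beta$, and \eqref{eq:masses} holds.
\end{definition}

Even in the plane, there is no obstruction to sending the branches where we wish.

\begin{lemma}\label{lem:route}
Consider a forest.
\begin{enumerate}
\item Assign to each branch a finite list of open balls, each containing a point of $\Omega$ outside the cells. The branches can be prolonged so that they still form a forest and visit their balls in the given order.
\item The branches can be prolonged in $\Omega$ to simple polygonal arcs ending at $o$, with no new intersection other than $o$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Alexander duality, a finite disjoint union of contractible polyhedra has connected complement in $\R^d$. If it lies in $\Omega$, its complement in $\Omega$ is connected as well, by the Mayer--Vietoris sequence, and remains so when finitely many points are removed. The free end of a branch can therefore be joined to any point of this complement by a simple polygonal arc inside it. Repeating this proves (a).

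For (b), treat the branches one at a time. Take a small closed ball centered at $o$ that meets the current figure only along radii. The part of the figure outside the open ball is a disjoint union of contractible polyhedra. Hence the next branch can be prolonged towards $o$ while avoiding that part. Stop it when it first meets the sphere, and continue along a radius.
\end{proof}

A straight piece inside a branch can also be replaced by a simple polygonal arc with the same endpoints and any larger length, lying in an arbitrarily small neighborhood of the piece. We call this inserting a \emph{zigzag}.

Let $X$ be a connected polyhedron obtained by prolonging the branches of a forest to $o$ in these ways. An admissible curve is \emph{regular} for $k$ if it starts in a cell $X_i$, stays there until it leaves from the root at a time at most $\diam X_i/K_{\min}$, and then runs at full speed along one branch up to $o$, where it stops. A measure $Q$ is \emph{regular} if $e_{0\#}Q=m$ and $Q$-almost every curve is regular for $k_Q$. The masses $\theta_{ij}$ that it sends along the branches of the voters define its mean vote $v$. For $r\in\{0,\dots,n-1\}$, a regular measure is \emph{of type $r$} if $\theta_{ij}=0$ unless $\lceil j/2\rceil=r$. By Proposition~\ref{prop:ocp}, optimal trajectories for $\OCP(X,k_Q)$ starting in a cell are regular.

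\begin{proposition}\label{prop:realize}
The branches of any forest can be prolonged to $o$ so that the resulting polyhedron $X$ has the following property. For every $\eps>0$, there is a $\CC^\infty$ room $\Omega'$, with $X\subset\Omega'\subset\Omega$, such that:
\begin{enumerate}
\item every element of $\Eq(\Ob',K,m)$ is within $\eps$ of a measure of type $r$, for some $r$;
\item for every $r$, some element of $\Eq(\Ob',K,m)$ is within $\eps$ of a measure of type $r$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: construction.} Attach to each branch of a voter or of a clock its schedule from Proposition~\ref{prop:vote}, restricted to $[0,W]$, where $W=1+t_*K_{\max}/K_{\min}$. This is a finite list of stays, each given by a site $z$ and by the length $l$ of the corresponding interval. Let $h>0$. By Lemma~\ref{lem:route}, prolong each branch so that it visits the balls $B(z,h)$ of its stays in order, and then ends at $o$. Branches of empty cells have no stays. Let $L_h$ be the sum of the lengths of the branches and the diameters of the cells, and let $\Lambda=L_h/h$. For each stay, insert in the corresponding ball a zigzag of length $\Lambda K(\mu,z)l$. Call the resulting polyhedron $X^h$.

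\emph{Step 2: reduction to the scheduling game.} We claim that, for $h$ small, the following holds in $X^h$.

\begin{itemize}
\item[$(*)$] Let $Q$ be regular with mean vote $v$, and let $|v-j|\le\frac12$ and $|v-j'|\ge\frac34$. For every voter $i$, every curve regular for $k_Q$ along branch $(i,j)$ exits strictly before every such curve along branch $(i,j')$.
\end{itemize}

Suppose that $(*)$ fails for measures $Q_h$ along a sequence $h\to0$. We may assume that $i,j,j'$ are fixed and that the splittings converge. The limiting mean vote satisfies the same two inequalities. We may also assume that, for each $z$, the functions $t\mapsto k_{Q_h}(\Lambda t,z)/K(\mu,z)$ converge weakly-$*$ in $L^\infty(0,t_*)$ to some $A_z\ge K_{\min}/K_{\max}$.

Define the progress $w^h(t)$ of a regular curve as the length of zigzags covered by time $\Lambda t$, where length in a zigzag attached to the site $z$ is divided by $\Lambda K(\mu,z)$. Outside the zigzags and before the exit, $w^h$ is constant, and this lasts a rescaled time $O(h)$ in total. In a zigzag attached to $z$,
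\begin{equation}\label{eq:rate}
\dot w^h(t)=k_{Q_h}(\Lambda t,z)/K(\mu,z)+O(h).
\end{equation}
Also $w^h(t_*)\le W-1$. On a branch with schedule $\zeta_\omega$, any uniform limit $w$ of such progresses on $[0,t_*]$ is therefore strictly increasing and solves $\dot w=A_{\zeta_\omega(w)}(t)$, $w(0)=0$. This equation has only one solution $w_\omega$, found by integrating from one jump of $\zeta_\omega$ to the next. Hence the progresses of all regular curves with this schedule converge to $w_\omega$, uniformly in time and with respect to the curve.

For all but finitely many $t$, these curves thus lie in $B(\zeta_\omega(w_\omega(t)),h)$ at time $\Lambda t$ when $h$ is small. It follows that $e_{\Lambda t\#}Q_h$ converges to the measure $\nu_t$ in \eqref{eq:exec}, and that $A_z(t)=K_z(\nu_t)$. So $(w_\omega)$ is an execution.

By Proposition~\ref{prop:vote}, at time $\Lambda t_*$ the two curves under comparison are in their last zigzags, both attached to $z_i$, and the first leads by a progress of at least some $c>0$ independent of $h$. By \eqref{eq:rate}, their rates differ by $O(h)$ until one of them leaves its zigzag, which takes a bounded rescaled time. The first curve thus leaves its zigzag with a lead of at least $c/2$, and it exits a rescaled time $O(h)$ later, before the second. This contradiction proves $(*)$. We fix such an $h$ and set $X=X^h$.

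\emph{Step 3: proof of (a).} Let $Q\in\Eq(X,K,m)$. It is regular, and some $j\in\mathcal J$ satisfies $|v-j|\le\frac12$. By $(*)$, voters only use indices $j'$ with $|v-j'|<\frac34$. The indices in use are thus contained in $\{2r-1,2r\}$ or in $\{2r,2r+1\}$, for some $r\in\{0,\dots,n-1\}$. In the latter case $v=2r$, so that $2r+1$ is not used. In both cases $Q$ is of type $r$. By Lemma~\ref{lem:thick}(b), assertion (a) holds for $\Omega'=\Omega_\rho$ when $\rho$ is small.

\emph{Step 4: proof of (b).} Fix $r$, and call \emph{forbidden} the branches $(i,j)$ with $j\ne2r$. Let $X^{(r)}$ be the union of the cells and of the other branches. Center a small closed ball, disjoint from $X^{(r)}$, on each forbidden branch. Let $b\colon\Ob\to(0,1]$ be Lipschitz and equal to $1$ outside these balls. Take it so small near their centers that crossing one of them at speed $bK_{\max}$ takes longer than going from any point of $X^{(r)}$ to $o$ within $X^{(r)}$ at speed $K_{\min}$. By Proposition~\ref{prop:exist}, there is $Q_\rho\in\Eq(\Ob_\rho,bK,m)$.

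Consider any sequence $\rho\to0$. By Lemma~\ref{lem:thick}(b), along a subsequence, $Q_\rho\to Q\in\Eq(X,bK,m)$. By the choice of $b$, the measure $Q$ uses no forbidden branch. It is thus of type $r$, with mean vote $2r$. By $(*)$, all optimal trajectories for $\OCP(X,k_Q)$ starting in the cells lie in $X^{(r)}$. By Lemma~\ref{lem:thick}(a), for small $\rho$ in the subsequence, all optimal trajectories for $\OCP(\Ob_\rho,k_{Q_\rho})$ starting in the cells avoid the balls, and so they are admissible for $bk_{Q_\rho}$. Since $b\le1$, the speeds $k_{Q_\rho}$ and $bk_{Q_\rho}$ then give the same minimal exit times from the cells. Hence $Q_\rho\in\Eq(\Ob_\rho,K,m)$. As the sequence was arbitrary, (b) holds for all small $\rho$.
\end{proof}

\subsection{Choice of the cells}

We next show that the cells can nearly fill the room and carry nearly the given initial distribution.

\begin{lemma}\label{lem:cells}
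Let $\mathcal A$ be a finite Borel partition of $\Ob$ and $\eta>0$. There are finitely many disjoint closed cubes $C_i\subset\Omega\setminus(Z\cup\{o\})$ of diameter less than $\eta$ with the following properties. Each is designated as a voter with a given home, as a part of a clock, or as empty. Each cube not designated as empty has a \emph{label} $A\in\mathcal A$, which it meets. If $X_i\subset C_i$ are compact and $\sum_i|C_i\setminus X_i|$ is small enough, then $|\Omega\setminus\bigcup_iX_i|<\eta$, and there is an absolutely continuous $m\in\PP(\bigcup_iX_i)$ with $\|m-m_0\|<\eta$ that satisfies the mass conditions of Definition~\ref{def:forest} and gives mass $m_0(A)$ to the cubes with label $A$.
\end{lemma}

\begin{proof}
Since $m_0$ has no atoms, each $A\in\mathcal A$ of positive mass can be split into Borel pieces, one for each clock and one for each home, in the proportions required by \eqref{eq:masses}. In each piece, choose a compact subset of $\Omega\setminus(Z\cup\{o\})$ with nearly the same mass.

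Take the closed cubes of a grid that are contained in $\Omega\setminus(Z\cup\{o\})$. If the grid is fine enough, they have diameter less than $\eta$ and mass at most $\beta^5/2$, they cover the compact sets and nearly fill $\Omega$, and none meets two of the compact sets. Shrink them slightly to obtain the cubes $C_i$. A cube that meets one of the compact sets inherits its designation and label, and the other cubes are empty.

Restrict $m_0$ to the intersection of the compact sets with $\bigcup_iX_i$, and multiply it on each piece by the constant that restores the mass of that piece. By absolute continuity, these constants are as close to $1$ as we wish. The resulting measure $m$ has the required properties.
\end{proof}

\subsection{The universality theorem}

An \emph{$\eps$-layout} is a pair $(\Omega',m)$ in which $\Omega'\subset\Omega$ is a $\CC^\infty$ room containing $o$, $m$ is an absolutely continuous probability measure supported in $\Omega'$, and
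\[
|\Omega\setminus\Omega'|<\eps,\qquad\|m-m_0\|<\eps .
\]
The set $\mathcal F$ of \emph{feasible motions} consists of all $P\in\PP(\CC(\Ob))$ such that $e_{0\#}P=m_0$ and $P$-almost every curve is admissible for $k_P$. No optimality is required.

\begin{theorem}\label{thm:universal}
Assume \ref{H1} and \ref{H3}. If \ref{H4} holds, then so do the following assertions.
\begin{enumerate}
\item Let $d\ge3$ and let $\mathcal C\subset\PP(\CC(\Ob))$ be nonempty and compact. Then $\mathcal C\subset\mathcal F$ if and only if, for every $\eps>0$, there is an $\eps$-layout $(\Omega',m)$ such that the Hausdorff distance between $\Eq(\Ob',K,m)$ and $\mathcal C$ is less than $\eps$.
\item Let $d\ge2$ and let $\mathcal C$ be a nonempty set of continuous curves $[0,1]\to\PP(\Ob)$ starting at $m_0$, compact for the uniform distance. For every $\eps>0$, there are an $\eps$-layout $(\Omega',m)$ and $\tau>0$ such that the Hausdorff distance between
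\[
\bigl\{(e_{\tau t\#}Q)_{t\in[0,1]}:Q\in\Eq(\Ob',K,m)\bigr\}
\]
and $\mathcal C$ is less than $\eps$.
\end{enumerate}
If \ref{H4} fails, the set of equilibria of every layout is connected, and both assertions fail.
\end{theorem}

\begin{proof}
For the approximation statements, we may replace $\mathcal C$ by a finite $\eps$-net, whose elements we index by $r\in\{0,\dots,n-1\}$. By Proposition~\ref{prop:realize}, it then suffices to build a forest, with cells as in Lemma~\ref{lem:cells} and $\eta<\eps<1$, such that every measure of type $r$ gives a motion within $C\eps$ of the $r$-th element, however the branches are prolonged. In (b), the number $\tau$ is fixed with the forest, and we apply Proposition~\ref{prop:realize} with tolerance $e^{-\tau}\eps$.

\medskip
\noindent\emph{Part I: proof of (a).} Admissibility passes to locally uniform limits of curves and speeds. Hence any limit of equilibria of $\eps$-layouts, as $\eps\to0$, belongs to $\mathcal F$. This proves the ``if'' part.

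Conversely, let $P^0,\dots,P^{n-1}\in\mathcal F$. Fix $T$ with $e^{-T}\diam\Omega<\eps$, and let $\eta$ be small. Constants in this part may depend on $T$, but not on $\eta$ or $\beta$.

Partition $\Ob$ into finitely many Borel sets of diameter less than $\eta$. For each $r$, partition the compact set of curves admissible for $k_{P^r}$ into finitely many Borel classes of uniform diameter less than $\eta$ on $[0,T]$, each starting in a single set of the first partition. Choose one curve in each class. Since $m_0$ has no atoms, we can split each set of the first partition according to the $P^r$-masses of the classes starting in it. Taking a common refinement over $r$, we obtain a partition $\mathcal A$ and curves $\gamma_A^r$, admissible for $k_{P^r}$, with two properties. The point $\gamma^r_A(0)$ is within $\eta$ of every point of $A$, and $\sum_Am_0(A)\delta_{\gamma_A^r}$ can be coupled with $P^r$ so that paired curves stay within $\eta$ on $[0,T]$. Apply Lemma~\ref{lem:cells}, and take the centers of the cubes as roots.

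Consider a voter $i$ with label $A$ and an index $j\in\mathcal J$. Let $r=\lceil j/2\rceil$ and $s_A^r(t)=\int_0^tk_{P^r}(t',\gamma_A^r(t'))\dd t'$. The curve $\gamma_A^r\circ(s_A^r)^{-1}$ is $1$-Lipschitz on $[0,s_A^r(T)]$. Precede it by a path of length $O(\eta)$ from $x_i$. Push the result into $\Omega$ by a map that is $\CC^1$-close to the identity and fixes the cubes, and slow it down slightly so that it is again $1$-Lipschitz. On each interval of a fine subdivision, replace it by two segments whose total length is the length of the interval. This gives a polygonal route $\sigma_{ij}$ in $\Omega$, starting at $x_i$, with length between $s_A^r(T)$ and $s_A^r(T)+C\eta$, such that
\begin{equation}\label{eq:track}
|\sigma_{ij}(s_A^r(t))-\gamma_A^r(t)|\le C\eta\qquad\text{for }t\in[0,T].
\end{equation}
Give every other cube a short segment as its branch. Since $d\ge3$, a small generic perturbation of the vertices other than the roots makes all branches simple, pairwise disjoint except at common roots, and disjoint from $Z\cup\{o\}$.

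The points $y$ for which the segment $(x_i,y]$ meets a branch lie in finitely many two-dimensional planes through $x_i$. These planes form a closed null set. Take finitely many closed cubes in $C_i$ that avoid them and nearly fill $C_i$, and let $X_i$ be the union of the segments from $x_i$ to the points of these cubes. With $m$ from Lemma~\ref{lem:cells}, we have a forest.

Let $Q$ be of type $r$. Consider a curve $\gamma$, regular for $k_Q$, that starts in a voter $i$ with label $A$ and takes a branch with $\lceil j/2\rceil=r$. Set $s(t)=\int_0^tk_Q(t',\gamma(t'))\dd t'$. Extending $\sigma_{ij}$ by the prolonged branch, and then by the constant $o$, we have $|\gamma(t)-\sigma_{ij}(s(t))|\le C\eta$. By \eqref{eq:track},
\[
|\gamma(t)-\gamma_A^r(t)|\le C\eta+|s(t)-s_A^r(t)|\qquad\text{on }[0,T].
\]
Let $D(t)$ be the supremum of the left-hand side over all such curves. Since the clocks have total mass $O(\beta)$, we have $\W(e_{t\#}Q,e_{t\#}P^r)\le D(t)+C(\eta+\beta)$. By \ref{H1},
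\begin{equation}\label{eq:gronwall}
|s(t)-s_A^r(t)|\le C(\eta+\beta)+C\int_0^tD(t')\dd t' .
\end{equation}
Gr\"onwall's inequality gives $D\le C(\eta+\beta)$ on $[0,T]$. Hence $\W(Q,P^r)\le\eps+C(\eta+\beta)\le2\eps$ for $\eta$ and $\beta$ small.

\medskip
\noindent\emph{Part II: proof of (b).} The next construction is carried out for each curve $(m_t)$ of the net, with the same $Y$, $M$, and $A_a$, and we omit the index $r$. Take a finite set $Y\subset\Omega$ and a continuous partition of unity $(\pi_y)_{y\in Y}$ on $\Ob$, with $\pi_y=0$ outside $B(y,\eps)$. The measure $\hat m_t=\sum_y(\int\pi_y\dd m_t)\delta_y$ is within $\eps$ of $m_t$, and it is continuous in $t$ for the total variation norm. Choose an integer $M$ such that $\|\hat m_t-\hat m_s\|\le\eps^2$ for $|t-s|\le1/M$. Since $m_0$ has no atoms, there are Borel maps $\hat y_0,\dots,\hat y_M\colon\Ob\to Y$ with
\[
\hat y_{l\#}m_0=\hat m_{l/M},\qquad|\hat y_0(x)-x|\le2\eps,\qquad m_0(\{\hat y_{l+1}\ne\hat y_l\})\le\eps^2 .
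\]
Split $\Ob$ into at most $2/\eps$ Borel sets $A_1,A_2,\dots$ of mass at most $\eps$. For $x\in A_a$, set $y_l(x)=x$ if $l<a$, and $y_l(x)=\hat y_l(x)$ otherwise. Then $y_l=\hat y_l$ for $l\ge2/\eps$, and $\int|y_l-\hat y_l|\dd m_0\le2\eps+l\eps^2\diam\Omega$ for every $l$. The measures $\mu_l=y_{l\#}m_0$ therefore satisfy
\begin{equation}\label{eq:steps}
\W(\mu_l,m_t)\le C\eps\qquad\text{for }|t-l/M|\le1/M .
\end{equation}

Let $\mathcal A$ be the partition generated by the sets $A_a$ and the maps $\hat y_l$ for all $r$. For each $r$, a label contained in $A_a$ divides the steps $l=0,\dots,M$ into stays. The first stay consists of the steps $l<a$. The others are the maximal runs of later steps on which $\hat y_l$ is constant. For each $l\ge1$, the labels for which $l-1$ and $l$ belong to different stays have total mass at most $2\eps$.

Apply Lemma~\ref{lem:cells} with $X_i=C_i$, and take as root the center of a face. Start each branch with a tiny segment pointing out of its cube. No ball $B(y,\eta)$ has $B(y,\eta)\cap\Omega$ covered by the cubes, so Lemma~\ref{lem:route}(a) allows us to prolong branch $j$ of each voter through the balls $B(y,\eta)$ of its later stays, for $r=\lceil j/2\rceil$. Choose $\tau$ so large that the lengths of all branches and the diameters of all cells add up to at most $\eta\tau K_{\min}$. In each branch of a voter, insert one zigzag per stay: in the initial segment for the first stay, and in the corresponding ball for the others. The zigzag consists of one portion of length $\tau K(\mu_l,y_l)/M$ for each step $l$ of the stay, where $y_l$ is read as the root during the first stay. This defines the forest.

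Let $Q$ be of type $r$, and consider all curves regular for $k_Q$ along the branches $(i,j)$ with $\lceil j/2\rceil=r$. For such a curve, let $Mw(t)$ be the number of portions covered by time $\tau t$, fractions included. Until the last portion is completed, $w$ is constant for a total time at most $\eta$, and otherwise $C^{-1}\le\dot w\le C$. Whenever all these curves have $l<Mw(t)<l+1$, we have $\W(e_{\tau t\#}Q,\mu_l)\le C(\eta+\beta)$, and hence $\dot w=1+O(\eta+\beta)$.

Let $E_l$ be the supremum of $|t-l/M|$ over all these curves and all $t$ with $w(t)=l/M$. Then $E_0\le\eta$. At time $l/M+E_l$, all progresses lie in $[l/M,l/M+CE_l]$. If $CE_l<1/M$, they then increase at rate $1+O(\eta+\beta)$ until the first of them reaches $(l+1)/M$. At that moment, the time and all progresses equal $(l+1)/M+O(E_l+\eta+\beta)$. Therefore $E_{l+1}\le C(E_l+\eta+\beta)$ for $l<M$. Since $M$ is already fixed, we can choose $\eta$ and $\beta$ so small that this induction continues up to $l=M$ and gives $|w(t)-t|<1/(2M)$ on $[0,1]$.

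Let $t\in[0,1]$ and let $l$ be an integer nearest to $Mt$. Then $l-1<Mw(t)<l+1$ for all these curves. If $l=0$, or if steps $l-1$ and $l$ belong to the same stay, the curve $\gamma$ is thus within $C\eta$ of $y_l(\gamma(0))$ at time $\tau t$. The remaining curves and the clocks have mass at most $2\eps+C\beta$. With \eqref{eq:steps}, we obtain $\W(e_{\tau t\#}Q,m_t)\le C\eps$ on $[0,1]$, for $\eta$ and $\beta$ small.

\medskip
\noindent\emph{Part III: product laws.} Let $K(\mu,x)=a(\mu)b(x)$, where $a$ and $b$ may be taken positive and Lipschitz. Fix a layout. Let $\mathcal G$ be the convex set of measures with initial condition $m$ concentrated on optimal trajectories for the speed $b$. For $G\in\mathcal G$, let $\phi$ solve the Lipschitz equation $\dot\phi=a(e_{\phi\#}G)$, $\phi(0)=0$. The image of $G$ under $\gamma\mapsto\gamma\circ\phi$ is an equilibrium, and it depends continuously on $G$. Every equilibrium $Q$ arises in this way, with $\phi(t)=\int_0^ta(e_{s\#}Q)\dd s$. The set of equilibria is therefore connected, and so is its image considered in (b). Connected sets cannot approximate a set $\mathcal C$ with exactly two elements.
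\end{proof}

To enforce a single motion, no vote is needed, and the branches can end as soon as the motion is over. This gives control of the exit times as well.

\begin{corollary}\label{cor:braess}
Assume \ref{H1}, \ref{H3}, and $d\ge3$. Let $T^*$ be the smallest $T$ such that $e_{T\#}P=\delta_o$ for some $P\in\mathcal F$. For every $\eps>0$, there is an $\eps$-layout in which, at every equilibrium, almost every agent exits before time $T^*+\eps$.
\end{corollary}

\begin{proof}
Moving at speed $K_{\min}$ shows that $T^*$ is finite, and the minimum is attained at some $P$ because $\mathcal F$ is compact. Repeat Part~I above with $n=1$, $P^0=P$, and $T=T^*$, using only curves with $\gamma(T)=o$. We use no sites, homes, or clocks, so \ref{H4} and \eqref{eq:masses} are not needed and the terms in $\beta$ disappear. Before perturbing the vertices and defining the cells, prolong every branch to $o$. By \eqref{eq:track}, this adds a length $O(\eta)$ to the branches of labeled cubes. Keeping $o$ fixed in the perturbation, we obtain a connected polyhedron $X$ whose branches meet only at $o$.

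Every $Q\in\Eq(X,K,m)$ is regular. By \eqref{eq:gronwall} and the bound on $D$, each regular curve from a labeled cell has at most a length $C\eta$ left to cover at time $T$. Thus $\varphi_{k_Q}\le T+C\eta$ on the support of $m$. Choose $\eta$ with $C\eta<\eps/2$. By both parts of Lemma~\ref{lem:thick}, the conclusion holds in $\Omega_\rho$ for $\rho$ small.
\end{proof}

\begin{remark}
The time $T^*$ cannot be lowered, since limits of equilibria of $\eps$-layouts are feasible. In dimension at least three, walls can thus recover the whole loss of evacuation time caused by selfish behavior. The proofs of Corollary~\ref{cor:braess} and Theorem~\ref{thm:universal}(a) use corridors that pass over one another, and we do not claim these two statements in the plane.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ABB} S.~B. Alexander, I.~D. Berg, and R.~L. Bishop. The Riemannian obstacle problem. \emph{Illinois J. Math.}, 31, 1987.

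\bibitem{BF} M.~Bardi and M.~Fischer. On non-uniqueness and uniqueness of solutions in finite-horizon mean field games. \emph{ESAIM Control Optim. Calc. Var.}, 25, 2019.

\bibitem{Bis} R.~L. Bishop. The intrinsic geometry of a Jordan domain. \emph{Int. Electron. J. Geom.}, 1, 2008.

\bibitem{BH} M.~R. Bridson and A.~Haefliger. \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.

\bibitem{CC} P.~Cannarsa and R.~Capuani. Existence and uniqueness for mean field games with state constraints. In \emph{PDE Models for Multi-Agent Phenomena}. Springer, 2018.

\bibitem{CCC} P.~Cannarsa, M.~Castelpietra, and P.~Cardaliaguet. Regularity properties of attainable sets under state constraints. In \emph{Geometric Control and Nonsmooth Analysis}. World Scientific, 2008.

\bibitem{CPT} E.~Cristiani, F.~S. Priuli, and A.~Tosin. Modeling rationality to control self-organization of crowds: an environmental approach. \emph{SIAM J. Appl. Math.}, 75, 2015.

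\bibitem{Deb} G.~Debreu. Excess demand functions. \emph{J. Math. Econom.}, 1, 1974.

\bibitem{DM} S.~Dweik and G.~Mazanti. Sharp semi-concavity in a non-autonomous control problem and $L^p$ estimates in an optimal-exit MFG. \emph{NoDEA Nonlinear Differential Equations Appl.}, 27, 2020.

\bibitem{HMC} M.~Huang, R.~P. Malham\'e, and P.~E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6, 2006.

\bibitem{Hug} R.~L. Hughes. The flow of human crowds. \emph{Annu. Rev. Fluid Mech.}, 35, 2003.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2, 2007.

\bibitem{MP} N.~Maltugueva and N.~Pogodaev. Modeling of crowds in the regions with moving obstacles via measure sweeping processes. arXiv:2007.04605.

\bibitem{MC} A.~Mas-Colell. On the equilibrium price set of an exchange economy. \emph{J. Math. Econom.}, 4, 1977.

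\bibitem{Maz} G.~Mazanti. A note on existence and asymptotic behavior of Lagrangian equilibria for first-order optimal-exit mean field games. arXiv:2410.06073.

\bibitem{MS} G.~Mazanti and F.~Santambrogio. Minimal-time mean field games. \emph{Math. Models Methods Appl. Sci.}, 29, 2019.

\bibitem{SMmulti} S.~Sadeghi Arjmand and G.~Mazanti. Multipopulation minimal-time mean field games. \emph{SIAM J. Control Optim.}, 60, 2022.

\bibitem{SM} S.~Sadeghi Arjmand and G.~Mazanti. Nonsmooth mean field games with state constraints. \emph{ESAIM Control Optim. Calc. Var.}, 28, 2022.

\end{thebibliography}

\end{document}
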